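\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eop}{\ \ \ $\diamondsuit$\medskip}

\title{\bf A short proof of the two-sided stochastic inequalities
for losses in the $GI/M/1/n$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abramov placed the number of losses in a busy period of the $GI/M/1/n$
queue stochastically between two branching processes, assuming that the
load is at most one and that the interarrival time has a monotone hazard
rate. We derive both bounds from one elementary comparison of return
probabilities. In place of a monotone hazard rate, the proof needs only
the NBU or the NWU property.
\end{abstract}

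\tableofcontents

\section{Introduction}\label{sec:intro}

This paper gives a short, self-contained proof of the main result of
Abramov \cite{A06}, a two-sided stochastic inequality for the number
$L_n$ of customers lost in a busy period of the $GI/M/1/n$ queue. Here
$n\ge0$ counts the waiting places, so the system holds at most $n+1$
customers.

One side of the inequality goes back to \cite{A01}, and the other is
Theorem 4.3 of \cite{A06}. The arguments in \cite{A06} rest on up- and
down-crossings. A busy period is cut into nested intervals, the inner
intervals are deleted, and the remaining pieces are joined. For Theorem
4.3, the distances between the joints are then represented through
stationary queue lengths and compared across buffer sizes, and the buffer
size is sent to infinity. We know of no other proof of that theorem. The
crossings construction is used again in \cite{Acont}. Other comparisons
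for losses in a busy period are due to Wolff \cite{W} and to Pek\"oz,
Righter and Xia \cite{PRX}.

Let $A$ be the interarrival distribution function, $\overline A=1-A$ its
tail, and $\widehat A$ its Laplace--Stieltjes transform. The mean
interarrival and service times, $1/\lambda$ and $1/\mu$, are finite and
positive, and $\rho=\lambda/\mu$ is the load. Simultaneous arrivals are
handled one at a time. We write $U\le_{st}V$ if
$\Prob[U\ge x]\le\Prob[V\ge x]$ for all $x$. The distribution $A$ is NBU
(NWU) if
\[
\overline A(x+y)\le\overline A(x)\overline A(y)\qquad
\Big(\overline A(x+y)\ge\overline A(x)\overline A(y)\Big)
\]
for all $x,y\ge0$. Every distribution with increasing (decreasing) hazard
rate, abbreviated IHR (DHR), is NBU (NWU).

Two processes serve as bounds. The first, $\{Z_j\}$, is the
Galton--Watson process with $Z_0=1$ and offspring generating function
\begin{equation}\label{eq:g}
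g(z)=\frac{1-r}{1-rz},
\end{equation}
where $r=\widehat A(\mu)$. For the second, take the $GI/M/1$ queue with
the same $A$ and $\mu$ and an unlimited buffer, and let $Y_j$ count the
arrivals in one busy period that find exactly $j$ customers. The sequence
$\{Y_j\}$ is what \cite[Section 4.2]{A06} calls the $GI/M/1$ type
Galton--Watson branching process. The result of \cite{A06} is that
\begin{equation}\label{eq:main}
Z_{n+1}\le_{st}L_n\le_{st}Y_{n+1}\qquad
\Big(Z_{n+1}\ge_{st}L_n\ge_{st}Y_{n+1}\Big)
\end{equation}
if $\rho\le1$ and $A$ is IHR (DHR). We prove \eqref{eq:main} for
$\rho\le1$ and every NBU (NWU) distribution $A$. The condition on the
load is used only for $L_n\le_{st}Y_{n+1}$.

The proof writes $\Prob[L_n\ge k]$ as a product of return probabilities.
For NBU arrivals, such a probability is at least as large after a
departure as after an arrival. This one fact gives both sides of
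\eqref{eq:main}. No deletion of intervals, stationary queue length or
limit in the buffer size is needed, and neither is any branching property
of $\{Y_j\}$.

The ingredients are familiar. Residual interarrival times are already
compared with fresh ones in \cite{A01,A06}. Factoring a passage
probability level by level is classical, and we claim no novelty for the
product formula \eqref{eq:L}; moments of $L_n$ were obtained by a direct
probabilistic argument by Pek\"oz \cite{P}. The transfer of ageing
properties to Poisson counts, used in \eqref{eq:D}, is known in
reliability theory (see Block and Savits \cite{BS}). Lemma \ref{lem:Z} is
the usual iteration of a fractional linear generating function (see
Harris \cite{H}). All of these are proved where they are used. The one
result we quote concerns random walks \cite[Section XII.2]{F}: a walk
with independent, identically distributed, nonconstant steps of finite
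nonpositive mean is almost surely unbounded below, and if the mean is
negative, the time it takes to fall below its starting point has finite
expectation.

Section \ref{sec:GIM} contains the whole proof of \eqref{eq:main} and
deduces the bounds for $\E[L_n]$. Section \ref{sec:other} is a
supplement, which obtains in the same way the other two theorems of
\cite{A06}, on losses in $GI/GI/1/n$ and $M/GI/1/n$ queues under NBU and
NWU assumptions. The further remarks of \cite{A06} on served customers
and on the length of a busy period are not treated here.

\section{Two-sided inequalities for the $GI/M/1/n$ loss system}
\label{sec:GIM}

\subsection{Monotonicity of return probabilities}

Generate the departures by a Poisson process of rate $\mu$, independent
of the arrivals. Each of its points, called a \emph{tick}, removes a
customer if one is present. The numbers of ticks between successive
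arrivals are independent copies of a random variable $D$, with
$\Prob[D=0]=r\in(0,1)$ and $\E[D]=1/\rho$. By the \emph{history} we mean
the order in which arrivals and ticks have occurred so far, without their
times.

For $i,k\ge1$, let $S_i$ and $S'_k$ be independent sums of $i$ and $k$
independent exponential variables of rate $\mu$. If $A$ is NBU, then
\begin{equation}\label{eq:D}
\begin{aligned}
\Prob[D\ge i+k]&=\E[\overline A(S_i+S'_k)]\\
&\le\E[\overline A(S_i)]\,\E[\overline A(S'_k)]
=\Prob[D\ge i]\,\Prob[D\ge k].
\end{aligned}
\end{equation}
If $A$ is NWU, the inequality is reversed.

Suppose that $j\ge1$ customers are present. We say that there is a
\emph{return at level $j$} if some later arrival finds exactly $j$
customers before the system empties. Let $a_j$ be the probability of this
event when we start just after an arrival, whether accepted or lost. No
customer is lost before the return occurs or the system empties. Hence
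$a_j$ is the same in all systems that can hold $j$ customers, including
the one with an unlimited buffer.

\begin{lem}\label{lem:key}
Let $A$ be NBU (NWU). Given any history ending with a departure that
leaves $j\ge1$ customers, the probability of a return at level $j$ is at
least (at most) $a_j$.
\end{lem}

\textit{Proof}. Let $h(d)$ be the probability of a return at level $j$
when $j$ customers are present and exactly $d$ ticks precede the next
arrival. The queue grows by one customer at a time, and the tick counts
start afresh at every arrival. Therefore
\[
h(d)=\begin{cases}
1, & d=0,\\
a_{j-d+1}\cdots a_j, & 1\le d<j,\\
0, & d\ge j.
\end{cases}
\]
Thus $h$ is nonincreasing, and $a_j=\E[h(D)]$. If the given history has
$i\ge1$ ticks after its last arrival, the probability in question is
$\E[h(D-i)\mid D\ge i]$. By \eqref{eq:D}, the law of $D-i$ given $D\ge i$
is stochastically not greater (not smaller) than that of $D$, which
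proves the lemma.\eop

\subsection{The geometric branching process}

Define numbers $c_j\in[0,1)$ by
\begin{equation}\label{eq:c}
c_0=0,\qquad c_j=\frac{r}{1-(1-r)c_{j-1}},\quad j\ge1.
\end{equation}

\begin{lem}\label{lem:Z}
For $j,k\ge1$ we have $\Prob[Z_j\ge k]=c_1\cdots c_{j-1}\,c_j^{\,k}$.
\end{lem}

\textit{Proof}. The generating functions $G_j$ of $Z_j$ satisfy
$G_0(z)=z$ and $G_j(z)=G_{j-1}(g(z))$. Since
\[
\frac{1-g(z)}{1-c_{j-1}g(z)}=\frac{r(1-z)}{1-(1-r)c_{j-1}-rz}
=c_j\,\frac{1-z}{1-c_jz},
\]
induction gives $1-G_j(z)=c_1\cdots c_j(1-z)/(1-c_jz)$. Finally,
$\Prob[Z_j\ge k]$ is the coefficient of $z^{k-1}$ in
$(1-G_j(z))/(1-z)$.\eop

\subsection{Losses in a busy period}

\begin{thm}\label{thm:main}
Let $A$ be NBU (NWU) and let $\rho\le1$. Then, for every $n\ge0$,
\[
Z_{n+1}\le_{st}L_n\le_{st}Y_{n+1}\qquad
\Big(Z_{n+1}\ge_{st}L_n\ge_{st}Y_{n+1}\Big).
\]
The three inequalities other than $L_n\le_{st}Y_{n+1}$ hold at every
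load.
\end{thm}

\textit{Proof}. A busy period starts with one customer. It contains at
least $k\ge1$ losses exactly when there are successive returns at levels
$1,\dots,n$, followed by $k$ returns at level $n+1$. Each of these stages
starts just after an arrival, so
\begin{equation}\label{eq:L}
\Prob[L_n\ge k]=a_1\cdots a_n\,a_{n+1}^{\,k}.
\end{equation}

\emph{Comparison with $Y_{n+1}$.} In the unlimited queue, the same
reasoning gives $\Prob[Y_{n+1}\ge1]=a_1\cdots a_{n+1}$. An arrival that
finds $n+1$ customers now raises their number to $n+2$. Before there can
be another such arrival, a departure must leave $n+1$ customers. If
$\rho\le1$, this departure occurs almost surely: until it does, the queue
lengths at arrivals follow a random walk with steps distributed as $1-D$,
of mean $1-1/\rho\le0$. Applying Lemma \ref{lem:key} at that departure,
we get, for $k\ge1$,
\[
\Prob[Y_{n+1}\ge k+1]\ge a_{n+1}\Prob[Y_{n+1}\ge k]
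\]
in the NBU case. In the NWU case we get the reverse inequality at every
load, because if the departure never occurs, no further arrival finds
$n+1$ customers. By induction and \eqref{eq:L}, $\Prob[Y_{n+1}\ge k]$ is
at least (at most) $\Prob[L_n\ge k]$.

\emph{Comparison with $Z_{n+1}$.} Clearly $a_1=r=c_1$. For $j\ge2$, start
with $j$ customers just after an arrival. With probability $r$ the next
event is an arrival, which is a return at level $j$. Otherwise a
departure leaves $j-1$ customers. A return at level $j$ then requires
first a return at level $j-1$, and this restores the starting situation.
By Lemma \ref{lem:key},
\begin{equation}\label{eq:a}
a_j\ge r+(1-r)a_{j-1}a_j\qquad
\Big(a_j\le r+(1-r)a_{j-1}a_j\Big).
\end{equation}
So $a_j$ is at least (at most) $r/(1-(1-r)a_{j-1})$, an increasing
function of $a_{j-1}$. Induction and \eqref{eq:c} give $a_j\ge c_j$
($a_j\le c_j$) for all $j\ge1$. Comparing \eqref{eq:L} with Lemma
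\ref{lem:Z} completes the proof.\eop

The bounds for the mean in \cite[(4.10)]{A06} follow, also under the
weaker ageing assumption.

\begin{cor}\label{cor:mean}
Let $\rho\le1$, and let $\varphi$ be the smallest root in $[0,1]$ of
$z=\widehat A(\mu-\mu z)$. If $A$ is NBU, then
\[
\Big[\frac{\widehat A(\mu)}{1-\widehat A(\mu)}\Big]^{n+1}
\le\E[L_n]\le\varphi^{n+1}.
\]
If $A$ is NWU, both inequalities are reversed.
\end{cor}

\textit{Proof}. Since $\E[Z_j]=(r/(1-r))^j$, it suffices to check the
known formula $\E[Y_j]=\varphi^j$ (compare \cite[Section 4.2]{A06}). Put
$m=\E[Y_1]$. This is finite, because an arrival that finds one customer
is the last of its busy period with probability $\Prob[D\ge2]>0$.

An arrival that finds $j$ customers opens a copy of a busy period, which
is independent of the past and lasts until $j$ customers remain. Counting
the arrivals that find $j+1$ customers within these copies gives
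$\E[Y_{j+1}]=m\E[Y_j]$, so $\E[Y_j]=m^j$. An arrival finds one customer
exactly when, for some $j\ge0$, its predecessor found $j$ customers and
$j$ ticks intervened. Hence
\[
m=\sum_{j\ge0}m^j\,\Prob[D=j]=\E[m^D].
\]
The function $\E[z^D]$, $z\ge0$, is strictly convex where it is finite,
equals $\widehat A(\mu-\mu z)$ on $[0,1]$, and has value $1$ and left
derivative $1/\rho$ at $z=1$. If $\rho=1$, its only fixed point is $1$,
so $m=1=\varphi$. If $\rho<1$, the mean number $\sum_jm^j$ of arrivals in
a busy period is finite, because the walk with steps $1-D$ has negative
drift. Then $m<1$, and again $m=\varphi$.\eop

For Poisson arrivals with $\rho\le1$, both bounds equal $\rho^{n+1}$.

\section{Inequalities for $GI/GI/1/n$ and $M/GI/1/n$ queues}
\label{sec:other}

Now let the service time have a general distribution function $B$. An
arrival that coincides with a departure is handled first. Let $\tau$ and
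$\chi$ be independent, with distributions $A$ and $B$, and define
$\{Z_j\}$ and $c_j$ by \eqref{eq:g} and \eqref{eq:c} with
\[
r=\Prob[\tau\le\chi]=\int_0^\infty A(x)\,\mathrm{d}B(x).
\]
In this section one of $A$ and $B$ is NWU. An NWU law with finite
positive mean has mass both arbitrarily near zero and arbitrarily far
out, so $0<r<1$.

\begin{thm}\label{thm:GG}
{\rm(Abramov \cite[Theorem 2.1]{A06}.)} If $A$ is NBU (NWU) and $B$ is
NWU (NBU), then $L_n\ge_{st}Z_{n+1}$ ($L_n\le_{st}Z_{n+1}$).
\end{thm}

\textit{Proof}. We now condition on the times of past events as well.
Just after an arrival, the interarrival time is fresh, and the remaining
service time has the law of $\chi-y$ given $\chi\ge y$, where $y$ is the
age of the service. Just after a departure that leaves the system busy,
the service time is fresh, and the remaining interarrival time has the
law of $\tau-y$ given $\tau>y$, where $y$ is its age. By taking left
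limits, the NBU and NWU inequalities hold also for the tail
$\Prob[\chi\ge x]$. So in every such state the next event is an arrival
with some probability $r'\ge r$ ($r'\le r$).

For $1\le j\le n+1$, redefine $a_j$ as the infimum (supremum) of the
probability of a return at level $j$ over all such states with $j$
customers, and put $a_0=0$. Conditioning on the next event shows that, in
each of these states, the return probability is at least (at most)
$r'+(1-r')a_{j-1}a_j$. This expression is nondecreasing in $r'$. Hence
\eqref{eq:a} holds for $1\le j\le n+1$, and $a_j\ge c_j$ ($a_j\le c_j$)
as before. The decomposition that gave \eqref{eq:L} now shows that
$\Prob[L_n\ge k]$ is at least (at most) $a_1\cdots a_na_{n+1}^k$, and
Lemma \ref{lem:Z} applies.\eop

\begin{thm}\label{thm:MG}
{\rm(Abramov \cite[Theorem 3.1]{A06}.)} Let the arrivals be Poisson and
let $B$ be NWU (NBU). Let $\xi_1,\xi_2,\dots$ be independent copies of
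the number of arrivals in one service time, independent of $\{Z_j\}$.
Then
\[
L_n\ge_{st}\sum_{i=1}^{Z_n}\xi_i\qquad
\left(L_n\le_{st}\sum_{i=1}^{Z_n}\xi_i\right).
\]
\end{thm}

\textit{Proof}. For $n=0$ the two sides have the same law. For $n\ge1$,
let $K$ count the arrivals in a busy period that find $n$ customers. Each
of them fills the system until the next departure. That departure always
leaves the same state, namely $n$ customers and a fresh service, and what
follows is independent of the past. From this state the system empties
before the next arrival with positive probability, so $K$ is almost
surely finite. With $a_j$ as in the preceding proof, $\Prob[K\ge k]$ is
at least (at most) $a_1\cdots a_{n-1}a_n^k$. By Lemma \ref{lem:Z},
$K\ge_{st}Z_n$ ($K\le_{st}Z_n$).

Condition on $K$ and on the ages $y_1,\dots,y_K$ of the services in
progress when the system fills. By the regeneration just noted, the
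numbers of losses in the $K$ full periods are then independent, and the
$i$th is the number of Poisson arrivals in a residual service time at age
$y_i$. It is therefore stochastically not smaller (not greater) than
$\xi_i$. Summing over $i\le K$ and using the comparison of $K$ with $Z_n$
proves the theorem.\eop

\end{document}
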